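\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\date{}

\begin{document}

\begin{flushleft}
{\Large\textbf{Short cycles suffice for upstream reciprocity in large networks of bounded degree}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

In upstream reciprocity, a player decides whether to help on the basis of the help she has received, and she cannot aim her response at those who failed her. Simple rules of this type tend to lose their stability in large populations. I ask what can be achieved by an arbitrary rule that uses the same information. Players on a directed network repeatedly choose whether to donate to all their downstream neighbors. They observe only the total that they receive, and an intended donation fails with a small probability. They share a clock and know the nearby network, but they have no reputation system, communication channel, or public random signal. I consider families of networks in which degrees are bounded and each link carries a share of its recipient's income that is bounded away from zero. I prove that nearly full cooperation is an equilibrium for every benefit-to-cost ratio above one, at a discount factor and an error rate independent of the population size, if and only if every link lies on a directed cycle of bounded length. The equilibrium is sequential and uses pure, though elaborate, strategies. In particular, all undirected unweighted networks of bounded degree support upstream reciprocity, whatever their size and clustering.

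\section*{Introduction}

Humans and some other animals pass on to third parties the help that they have received \cite{NS,Bartlett,Rutte}. This behavior is called upstream or generalized reciprocity. It needs little information, but it is hard to explain, because the response to a defection falls mostly on the innocent. Evolutionary models obtain it with the aid of small groups, assortment, sparse or modular networks, or another form of reciprocity \cite{Pfeiffer,NR,Rankin,vanDoorn,Dubey}.

Boyd and Richerson studied the stability of upstream reciprocity on a directed cycle and found that the cycle must be short \cite{BR}. Masuda extended their game to general networks, in which players respond to the total donation received without identifying the donors \cite{Masuda}. He tested the expectation that a large network with many short cycles can support cooperation, and his numerical results were negative. His analysis concerns one rule, which relays whatever it receives. It leaves open whether the obstacle is this rule or the information on which all upstream reciprocity must rely.

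Without errors the question is easy, because players can stop donating forever after any shortfall. With errors it is not. In a large population some donation fails at almost every moment, so each wave of retaliation must end. Whoever is last in a wave then withholds help with impunity. A selfish player can pretend to be last, and her neighbors see only anonymous totals. She may also prefer to conceal a shortfall so that her other benefactors keep donating.

In the present study, I show that these difficulties can be overcome. In networks with bounded degrees and link shares bounded below, short cycles through every link suffice for nearly full cooperation whenever the benefit exceeds the cost, provided that players are patient and errors are rare. The required patience and error rate do not depend on the population size. Conversely, the cycle condition is necessary if cooperation is to be possible at all benefit-to-cost ratios above one.

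The closest earlier results belong to the theory of repeated games. Kandori \cite{Kandori} and Ellison \cite{Ellison} sustained cooperation by contagious defection under random matching, and Ellison used a public random signal to end the contagion. Wolitzky related cooperation on a network to the speed of contagion \cite{Wolitzky}. Nava and Piccione constructed equilibria that return to cooperation on undirected networks \cite{Nava}. Their players observe each neighbor separately, and errors do not recur. Folk theorems with network monitoring \cite{RT,Benso}, anonymous matching \cite{DSW}, or general private monitoring \cite{Sugaya} fix the population before choosing the discount factor. Sugaya and Wolitzky let the population grow, but with public monitoring \cite{SW}. To my knowledge, no earlier result covers anonymous local observation and recurrent errors uniformly in the population size.

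I borrow several devices. These are play in blocks with messages encoded in actions \cite{HO,DSW}, the cross-checking of reports \cite{BK,RT}, the distinction between justified and unjustified defection \cite{Sugden}, punishment of the latest deviator \cite{Abreu}, the robustness of strict incentives to small noise \cite{MM}, and the interleaving of copies of a game \cite{Ellison}.

\section*{Results}

\subsection*{Preliminary: the relay rule}

Let $b$ be the benefit of a unit donation, $c<b$ its cost, and $w$ the discount factor. On a directed cycle of $N$ players, the relay rule resists unconditional defection if $w^{N-1}>c/b$ \cite{BR}. Masuda's condition for a general network \cite{Masuda} can be written as
\begin{equation}
\mathrm{E}\bigl[w^{\tau_j-1}\bigr]>c/b\quad\text{for all } j,
\label{eq:relay}
\end{equation}
where $\tau_j$ is the return time of the random walk started at $j$. The rule fails if too much of a donation escapes into the network. It also fails under errors. If each donation is lost with probability $\epsilon$, the expected flow shrinks by the factor $1-\epsilon$ in every period.

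\subsection*{Model}

Consider a finite directed network without self-loops in which every node has an incoming link. If $i\to j$ is a link, $i$ is an upstream neighbor of $j$, and $j$ is a downstream neighbor of $i$. The link supplies a share $P_{ji}>0$ of the full income of $j$. I set $P_{ji}=0$ if there is no link, and $\sum_iP_{ji}=1$. In Masuda's steady state, $P_{ji}=v_iA_{ij}/(k_i^{\rm out}v_j)$, where $A$ is the adjacency matrix, $k_i^{\rm out}$ is the outdegree, and $v$ is the stationary density of the random walk.

In each period $t=0,1,\ldots$, each player decides whether to attempt a donation. A donation is all or nothing and goes to all her downstream neighbors. An attempt fails with probability $\epsilon>0$, independently across players and periods, and a failed attempt costs nothing. I call such a failure an error. Let $X_j(t)=1$ if $j$ actually donates and $X_j(t)=0$ otherwise. Player $j$ observes only $X_j(t)$ and
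\begin{equation}
Y_j(t)=\sum_iP_{ji}X_i(t).
\end{equation}
Up to a positive factor, which is $bNv_j$ in Masuda's units, her payoff is
\begin{equation}
\sum_{t\ge0}w^t\,[Y_j(t)-rX_j(t)],\qquad r=c/b\in(0,1).
\end{equation}
A strategy may depend on the time, on the player's position, and on all her past observations. I measure her cooperation from time $t_0$ onward by
\begin{equation}
z_j(t_0)=(1-w)\sum_{t\ge t_0}w^{t-t_0}\Pr[X_j(t)=1].
\end{equation}

A network is \emph{$\Delta$-bounded} if every outdegree is at most $\Delta$ and every positive share is at least $1/\Delta$. Indegrees are then at most $\Delta$ as well. It is \emph{$R$-cyclic} if every link lies on a directed cycle of at most $R$ links. I write $d(i,j)$ for the length of a shortest directed path from $i$ to $j$. The phrase ``within $h$ links'' refers to distance with directions ignored.

\subsection*{Stability of upstream reciprocity in networks}

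\begin{theorem}\label{thm:main}
For all integers $\Delta\ge1$ and $R\ge2$, all $b>c>0$, and all $\eta\in(0,1)$, there are $w_0<1$ and $\epsilon_0>0$ with the following property. On every $\Delta$-bounded $R$-cyclic network, for every $w\in[w_0,1)$ and $\epsilon\in(0,\epsilon_0]$, there is a sequential equilibrium in pure strategies in which
\[
z_j(t_0)\ge1-\eta\quad\text{for every player $j$ and every time $t_0$.}
\]
Each player's strategy depends on the network only through a neighborhood of bounded radius, together with a fixed coloring of its nodes.
\end{theorem}

A sequential equilibrium \cite{KW} is a Nash equilibrium in which the prescribed behavior remains optimal after every history, including histories with deliberate deviations. Theorem~\ref{thm:main} therefore relies on no empty threats. Its proof is given in Methods. It yields the following characterization.

\begin{theorem}\label{thm:iff}
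For a family of $\Delta$-bounded networks, the following are equivalent.
\begin{enumerate}
\item[(a)] There is an $R$ such that all networks in the family are $R$-cyclic.
\item[(b)] For all $b>c>0$ and $\eta\in(0,1)$, there are $w<1$ and $\epsilon>0$ for which every network in the family has a Nash equilibrium with $z_j(0)\ge1-\eta$ for all $j$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} shows that (a) implies (b). For the converse, suppose that $j$ deviates from an equilibrium by never donating. She saves $rz_j(0)/(1-w)$. The actions of player $i$ are unaffected before time $d(j,i)$. Hence every Nash equilibrium satisfies
\begin{equation}
r\,z_j(0)\le\sum_iP_{ji}\,w^{d(j,i)},
\label{eq:necessary}
\end{equation}
with $w^\infty=0$. Choose $r$ and $\eta$ such that $r(1-\eta)\ge1-1/(2\Delta)$. Then $P_{ji}(1-w^{d(j,i)})\le1/(2\Delta)$, so $w^{d(j,i)}\ge1/2$ for every link $i\to j$. This bounds $d(j,i)$ throughout the family.
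\end{proof}

Equation~\eqref{eq:necessary} is the argument of Boyd and Richerson, in a form close to that of \cite{Wolitzky}. The substance of Theorem~\ref{thm:iff} is that anonymity, errors, and population size create no further obstacle.

\subsection*{Outline of the strategy}

Time is divided into blocks. A block consists of a short window followed by a long donation phase. A player who notices a shortfall during the donation phase stops at a checkpoint soon afterward, and the stoppage spreads downstream. Everyone starts again in the next block, so errors do not accumulate. Four temptations must be removed.

First, a player may stop without cause near the end of a block. She then incurs a \emph{debt}, which she pays by extra donations in the next block. A player who stopped because of a shortfall incurs no such debt.

Second, a player may ignore a shortfall to keep her other benefactors donating. She and her upstream neighbors then receive a \emph{deadline} in the next block, which is earlier the longer she carried on. Concealment merely postpones the loss of cooperation. Meanwhile she goes without the share of the neighbor who has already stopped.

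Third, debts and deadlines are computed from reports, and a player may lie. Reports are sent in the window through the timing of donations. They consist only of counts of donations. Counts add up, so a downstream neighbor can check them against her anonymous totals. Reports that a player forwards are sent around a short cycle to their author, who checks them.

Fourth, a player who detects a lie may prefer to overlook it. The checks are arranged so that she is never alone: someone nearby is also about to withdraw from the block. Each further stage of the window that she completes carries a fee, and the fee exceeds all that she could still collect. Withdrawing is therefore in her own interest.

\subsection*{Results for various networks}

\subsubsection*{Network models}

Suppose that a network is unweighted and that each node $j$ has the same indegree and outdegree $k_j\le\Delta$. Then $P_{ji}=1/k_j$ on links, and the network is $\Delta$-bounded. An undirected network is also $2$-cyclic. Theorem~\ref{thm:main} thus covers regular random graphs, lattices, trees, and small-world networks \cite{WS}, as long as their degrees are bounded.

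\subsubsection*{The effect of clustering}

The clustering coefficient does not determine the outcome. Place $N$ players on a ring and join each to the two nearest players on either side. First orient the links as $i\to i+1$ and $i\to i-2$. No link is reciprocated, but each lies on a directed triangle. Theorem~\ref{thm:main} gives nearly full cooperation for every $b>c$, uniformly in $N$. Now orient them as $i\to i+1$ and $i\to i+2$. Every directed cycle has at least $N/2$ links. By Eq.~\eqref{eq:necessary}, $z_j(0)\to0$ in all equilibria as $N\to\infty$, for any fixed $b$, $c$, and $w$. The two networks have the same undirected triangles.

\subsubsection*{Scale-free versus homogeneous networks}

The constants in Theorem~\ref{thm:main} depend on the degrees only through $\Delta$. Among undirected unweighted networks with a common bound on the degree, heterogeneity therefore does not alter the threshold $b>c$. Scale-free networks whose largest degree grows with $N$ are not covered.

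\subsubsection*{Cooperation in large networks}

On a large random $k$-regular graph with $k\ge3$, a walk of bounded length from a typical node sees a tree, on which the return probability is $1/(k-1)$. By Eq.~\eqref{eq:relay}, the relay rule needs $b/c>k-1$ in the limit of large $N$, even without errors. On the same graphs, and with errors, the strategy constructed here needs only $b/c>1$.

\section*{Discussion}

For bounded networks, the expectation that short cycles allow upstream reciprocity at a large scale is correct. The failure found in \cite{Masuda} is a property of the relay rule and does not follow from the players' information. The relevant structure is a short directed cycle through each link. The number of triangles and the size of the population are immaterial to whether nearly full cooperation is possible.

The result concerns equilibrium and says nothing about whether the strategy would evolve. The strategy is far more demanding than the relay rule. It uses a common clock, and the proof requires very patient players and very rare errors. Its significance is that any general impossibility argument for upstream reciprocity on these networks must invoke something besides the model's limits on information and targeting, such as limits on cognition or patience.

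Three questions remain. I have assumed that donations can fail but cannot occur by accident, and the argument for beliefs uses this assumption. I have not treated unbounded degrees. Finally, when some links lie on no short cycle, I have not determined the exact range of $b/c$ in which cooperation remains possible.

\section*{Methods}

This section proves Theorem~\ref{thm:main}. From here on, ``donates'' refers to the realized action unless the strategy is being prescribed.

\subsection*{Constants and timetable}

Choose $\kappa\le\min\{1/(4\Delta),(1-r)/4,\eta/2\}$ such that $1/\kappa$ is an integer. Set
\[
\beta=\kappa^2/4,\quad \chi=4\Delta^2+1,\quad S=(4R+2)\chi,\quad R'=4R+4,\quad C=2R(R'+1)+10.
\]
Choose a multiple $L$ of $1/\kappa$ such that $\frac23r\beta(r/4)^{S+1}L\ge C+1$. For an integer $K$ to be fixed below, set
\[
V=LK,\qquad U=V/\kappa,\qquad T=LU,\qquad f_s=\beta T(r/4)^s .
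\]
For $1\le s\le S+1$, we have
\begin{equation}
\sum_{s'>s}f_{s'}\le\frac r3f_s,\qquad r\beta T\ge\frac23rf_s\ge(C+1)U .
\label{eq:fees}
\end{equation}
Color the players with $\chi$ colors so that distinct players within two links have different colors. A greedy coloring does this.

The \emph{window} of a block consists of $4R+2$ \emph{sweeps}. A sweep has one \emph{step} for each color, so there are $S$ steps. The players of that color are the \emph{speakers} of the step. A step has $2M+1$ periods, in which a speaker sends a string of $M$ bits. She sends 1 as the pair of actions $(1,0)$ and 0 as $(0,1)$, and then donates in the last period, which I call the \emph{seal}. The resulting \emph{codeword} always contains $M+1$ donations. Other players do not donate. Each player has at most one upstream neighbor who is a speaker, called her \emph{sender}, and a speaker has none. The window has length $W=S(2M+1)$.

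The \emph{donation phase} consists of $L$ rounds. Each round has a \emph{main part} of $U$ periods, whose first period is a \emph{checkpoint}. In each of the first $\kappa L$ rounds, the main part is followed by $L$ \emph{slots} of $K$ periods. A round thus lasts at most $U+V\le2U$ periods. A block has length $B=W+T+\kappa^2T$. A player \emph{enters} if she donates at checkpoint 1, which I also count as seal $S+1$.

\subsection*{The strategy in the donation phase}

The last sweep of the window is the \emph{declaration sweep}. For $1\le k\le2L$, let $g_j(k)$ be the number of steps of this sweep in which $j$ donated in the first period of the $k$th pair. This number is defined whether or not she behaved properly. Her \emph{declared deadline} $e_j$ is the least $a\in\{1,\ldots,L\}$ with $g_j(L+a)>0$, or $L+1$ if there is none. Her \emph{schedule} is to take action 1 throughout each main part and action $g_j(q)$ throughout slot $q$ of each round that has slots.

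Player $j$ is \emph{active} in a period of round $a$ if $a<e_j$, if $g_j(q)\le1$ for all $q\le L$, and if she has followed her schedule in all earlier periods of the donation phase. She is \emph{warned at checkpoint $a$} if at least one of the following holds.
\begin{enumerate}
\item[(i)] $Y_j<1$ in some period of a main part, up to and including checkpoint $a$.
\item[(ii)] In some earlier slot, numbered $q$, the sum of $Y_j$ differed from $K\sum_iP_{ji}g_i(q)$.
\item[(iii)] $\sum_iP_{ji}g_i(L+a')>0$ for some $a'\le a$.
\end{enumerate}
She can observe all three conditions, because $\sum_iP_{ji}g_i(k)$ is a sum of her totals in the window. Inactivity and warnings last for the rest of the block. If she is warned, one of her upstream neighbors is inactive from just after that checkpoint.

After checkpoint 1, the strategy is as follows. \emph{An inactive player does not donate. An active player follows her schedule, except that she does not donate at checkpoint $a$ if she was warned at checkpoint $a-1$.}

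An active player \emph{overstays} at checkpoint $a\ge2$ if she donates there although she was warned at checkpoint $a-1$. She \emph{defaults} if, while active and after checkpoint 1, her realized action departs from the strategy in any other way. Her \emph{lateness} $\lambda_j$ is the last checkpoint at which she overstayed, or 0 if there is none.

\subsection*{Debts and deadlines}

The \emph{debt} $D_j$ for the next block is the sum of the following terms, rounded down to a multiple of $\kappa V$:
\begin{itemize}
\item a fee $f_s$ for each seal $s\le S+1$ at which $j$ donated;
\item $\beta T$ if she defaulted;
\item $\beta T+\frac{1-r}{r}U\{(1-\kappa)\lambda_j\}$ if $\lambda_j>0$, where braces denote the fractional part.
\end{itemize}
By Eq.~\eqref{eq:fees}, $D_j\le4\beta T=\kappa^2T=L\kappa V$. Filling one slot in each of the first $\kappa L$ rounds takes $\kappa V$ donations, so the slots can accommodate the debt.

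The \emph{assigned deadline} of $j$ for the next block is $L+1-\lfloor(1-\kappa)\lambda\rfloor$, where $\lambda$ is the largest lateness among $j$ and her downstream neighbors. It is at least $\kappa L+1$.

The \emph{record} of $j$ in a block lists $g_j(1),\ldots,g_j(2L)$ and her numbers of donations in each seal, each checkpoint, the remainder of each main part, and each slot. It has two properties that I use below.

First, each entry is a sum of $X_j(t)$ over a set of periods that is the same for all players. A player $l$ therefore knows the $P_{li}$-weighted sum of the records of her upstream neighbors $i$.

Second, the records of $j$ and her upstream neighbors determine her debt and lateness. Indeed, a schedule is constant on each listed part of the donation phase, so a count shows whether it was followed there. Consequently, her debt and assigned deadline are determined by the records of players within two links.

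\subsection*{The strategy in the window}

The following protocol transmits the records of the preceding block. For each link $i\to j$, fix a simple cycle $i\to j\to l_1\to\cdots\to l_p\to i$ of at most $R$ links, where $p=0$ is allowed. The cycles can be selected by a local rule using the colors.
\begin{enumerate}
\item In the first sweep, each player sends her record.
\item In each of the next $3R$ sweeps, each player sends a \emph{copy} of the string that each upstream neighbor sent in the previous sweep.
\item In the next $R$ sweeps, the copies that $j$ made of the strings of $i$ are returned to $i$ along the chosen cycle. Player $l_1$ has already heard them. In the $h$th of these sweeps, $l_h$ repeats what she heard from her predecessor on the cycle. I call what reaches $i$ the \emph{echo}. A player does this for all cycles on which she serves.
\item In the declaration sweep, $j$ sends $2L$ bits. The first $D_j/(\kappa V)$ bits are 1, as is bit $L+a$ if her assigned deadline is $a\le L$. The other bits are 0.
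\end{enumerate}
Every link can be traversed in either direction by a directed path of at most $R-1$ links. After item 2, each player has therefore heard the records of all players within three links. She can compute her own declaration and those of her neighbors.

Strings have fixed formats and are padded with zeros to the common length $M$. A record has $O(\log K)$ bits, and each string contains boundedly many records. Hence we may take $M=O(\log K)$, with a constant depending only on $\Delta$, $R$, $L$, and $\kappa$. I fix $K$ so large that $W\le U$.

A \emph{faultless window} is an error-free execution of this protocol by all players, starting from an arbitrary array of realized actions in the preceding block. For the first block, only the all-zero array is allowed. The \emph{view} of $j$ consists of $X_j$ and $Y_j$ in the preceding block and in the current window so far. She is \emph{clean} if her view occurs in some faultless window, and \emph{flagged} otherwise. A flagged player remains flagged for the rest of the window. In a faultless window, a player's next action is a function of her view.

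The strategy is completed as follows. \emph{In the window, a clean player takes this action and a flagged player does not donate. At checkpoint 1, a player donates if and only if she is clean.} Since the protocol has $4R+2$ sweeps, these prescriptions depend only on a neighborhood of bounded radius.

\subsection*{Three lemmas}

\begin{lemma}\label{lem:seal}
Suppose that, at the seal of a step, only clean speakers donate. Let $l$ be clean at the end of the step. If $l$ has no sender, she received nothing in the step. Otherwise, her sender stayed clean and she received exactly his codeword and nothing else.
\end{lemma}

\begin{proof}
The first case holds in every faultless window. In the second case, $l$ received a donation at the seal, which can only have come from her sender $i$. So $i$ was clean and sent a whole codeword. A clean $l$ receives a total of $(M+1)P_{li}$ in the step, which leaves no room for other donations. Finally, $i$ received nothing before the seal, being clean, and nothing at the seal, having no sender. So he is still clean.
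\end{proof}

\begin{lemma}\label{lem:alone}
After any history, if $j$ is flagged at the end of the window, then so is some other player within $R'$ links of $j$.
\end{lemma}

\begin{proof}
Suppose that all other players within $R'$ links are clean. I show that $j$ is clean. A clean player has sent codewords in her own steps and nothing in other steps. Her strings are those dictated by her true record and by what she decoded.

Let $l$ be a downstream neighbor of $j$. Both $l$ and her other upstream neighbors are clean. In a step in which $j$ is not a speaker, these neighbors supply the whole total that a clean $l$ receives, so $j$ gave nothing. In a step in which $j$ is a speaker, they are silent, so $j$ sent a codeword in the proper format. It follows that all players within $R'-1$ links of $j$, including $j$, decoded exactly the strings that were sent.

In every faultless window, the weighted sum of the records reported to $l$ agrees with her totals in the preceding block. The true records satisfy the same linear equations, and the other reports to $l$ are true. Because $P_{lj}>0$, the report of $j$ is true.

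In every faultless window, each echo agrees with what its recipient originally sent. For a link $i\to j$, the players $l_1,\ldots,l_p$ are clean and repeat faithfully, and $i$ is clean. Hence the copies made by $j$ are true. Next suppose that $j$ serves on the cycle of a link $i\to i'$. The cycle is simple, so all its other members are clean. The copies made by $i'$ are true, the other repetitions are faithful, and the echo is correct. Hence $j$ repeated faithfully.

Thus $j$ followed the protocol before the declaration sweep. Consider the faultless window that starts from the true preceding block. By induction on $h\le4R+1$, all players within $R'-h$ links of $j$ send in sweep $h$ the same strings as in that window. In particular, $l$ has heard the true records within three links of herself. These determine the declaration of $j$ in any faultless window with this view of $l$. As $l$ is clean, $j$ declared correctly. The upstream neighbors of $j$ also sent their faultless strings in all sweeps. So the view of $j$ is her view in that faultless window.
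\end{proof}

Suppose that $i$ does not donate at checkpoint $a$ and that everyone follows the strategy afterward. Her downstream neighbors are warned at that checkpoint. By induction,
\begin{equation}
\text{player $l$ donates nothing from checkpoint $a+d(i,l)$ onward.}
\label{eq:spread}
\end{equation}
The next lemma gives the exact stopping times.

\begin{lemma}\label{lem:stop}
Suppose that everyone who donates at checkpoint $a$ is active, and that all players follow the strategy without errors afterward. Let $m_i=a-1$ if $i$ does not donate at checkpoint $a$. Let $m_i=a$ if she donates but is warned at that checkpoint because of earlier observations. Let $m_i=e_i-1$ otherwise. Then $l$ follows her schedule in rounds $a,\ldots,n_l$ and donates nothing later in the block, where
\begin{equation}
n_l=\min_i\{m_i+d(i,l)\}.
\end{equation}
\end{lemma}

\begin{proof}
A player who donates at a checkpoint $a'\ge a$ is active and completes round $a'$. Suppose that $l$ is not warned because of earlier observations. Then she is first warned at the first checkpoint from $a$ onward at which an upstream neighbor does not donate. She stops at the next checkpoint or at her deadline, whichever comes first. In all three cases, therefore, $n_l=\min\{m_l,\,1+\min_{i\to l}n_i\}$. Iterating gives the formula.
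\end{proof}

After a faultless window, everyone enters. If there are no errors or deviations, Lemma~\ref{lem:stop} applies with $a=1$ and $m_i=e_i-1\ge\kappa L$. All debts are paid, and the undiscounted payoff of $j$ in the donation phase is
\begin{equation}
\Phi_j=U\Bigl(\sum_iP_{ji}n_i-rn_j\Bigr)+\sum_iP_{ji}D_i-rD_j .
\label{eq:phi}
\end{equation}
Since $n_i\ge n_j-1$ for every link $i\to j$,
\begin{equation}
\sum_iP_{ji}n_i-rn_j\ge(1-r)n_j-1 .
\label{eq:lip}
\end{equation}

\subsection*{Deviations in the absence of errors}

In the window or at checkpoint 1, call $j$ \emph{doomed} if she is flagged or currently has a flagged sender. The strategy tells a doomed player not to donate. If she does not, and the others follow the strategy, she is flagged by the end of the step, by Lemma~\ref{lem:seal}.

\begin{lemma}\label{lem:strict}
Fix a history before period $t$, and suppose that no errors occur from $t$ onward. Assume that $t$ lies in a donation phase after checkpoint 1, or that $j$ is doomed, or that the current block has so far been a faultless window. Suppose that $j$ deviates in period $t$ only and that everyone otherwise follows the strategy. Then her payoffs change only in the current block and the next two, and their undiscounted sum falls by at least $r$.
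\end{lemma}

\begin{proof}
I compare the run with the deviation to the run without it. In both runs, nobody defaults or overstays from $t$ onward, except possibly through the deviation itself. The next block begins with a faultless window. The payoff in that window is a constant, because all codewords have the same weight, and the payoff in the donation phase is $\Phi_j$. That block produces the same debts in both runs and no lateness. The block after it therefore has the same total payoff and the same records in both runs, and the runs coincide from then on.

It remains to compare the rest of the current block and $\Phi_j$. Rounding changes a difference of debts by less than $V$. I use repeatedly that $d(j,i)\le R-1$ for every upstream neighbor $i$ of $j$.

\medskip\noindent\emph{Case 1: after checkpoint 1, $j$ is inactive and donates.}
This costs $r$. I claim that it changes nobody's warnings. If $t$ is not a checkpoint, then $j$ does not donate at the next checkpoint, if there is one. Her downstream neighbors are warned there in both runs.

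Let $t$ be a checkpoint, and let $l$ be a downstream neighbor of $j$. If $j$ has reached her deadline or has omitted a donation in a main part, then $l$ is warned by (iii) or (i). Otherwise the count of $j$ in some earlier slot $q$ differed from $Kg_j(q)$. This includes the case $g_j(q)\ge2$. Either $l$ is warned by (ii), or the discrepancy was canceled by that of another upstream neighbor of $l$. In the latter event, that neighbor is inactive and does not donate at $t$. So $l$ is warned in both runs. No other action, debt, or assigned deadline changes, and the loss is exactly $r$.

\medskip\noindent\emph{Case 2: after checkpoint 1, $j$ is active and defaults.}
She misses the next checkpoint at the latest. By Eq.~\eqref{eq:spread}, she receives at most $2RU$ in the rest of the block.

Without the deviation, her payoff in the rest of the block is at least $-4U$. To see this, consider a future round in which she donates and that is not her last such round. All her upstream neighbors donate at its checkpoint and complete it. Her payoff in that round is at least $U-r(U+V)\ge0$. Only the current round and her last round can be negative.

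The default raises $D_j$ by at least $\beta T-V$ and changes no other debt or deadline. By Eq.~\eqref{eq:fees}, the loss is at least $r\beta T-V-(2R+4)U\ge U$.

\medskip\noindent\emph{Case 3: $j$ overstays at checkpoint $a\ge2$.}
In Lemma~\ref{lem:stop}, the deviation raises $m_j$ from $a-1$ to $a$ and changes no other $m_i$. Each player therefore donates for at most one more round. Since $j$ was warned, some upstream neighbor is already inactive and gives nothing in either run. Her gain in the current block is at most
\begin{equation}
(1-1/\Delta)(U+V)-rU\le(1-r-1/\Delta)U+V .
\label{eq:gain}
\end{equation}
All other latenesses are at most $a-1$, and all other debts are unchanged. After the deviation, $j$ and all her upstream neighbors have the earliest deadline in the network. In the next block they all donate for exactly $n^*=L-\lfloor(1-\kappa)a\rfloor$ rounds.

Suppose that this is her first overstay. Without it, $n_j\ge n^*$ in the next block. By Eq.~\eqref{eq:lip}, the deviation raises the first term of Eq.~\eqref{eq:phi} by at most $U$. It raises $D_j$ by at least $\beta T-V$. The net loss is at least $r\beta T-V-3U\ge U$.

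Suppose that she has overstayed before. As she is still active, she overstayed at checkpoint $a-1$. Without the deviation, she and all her upstream neighbors would donate for exactly $L-\lfloor(1-\kappa)(a-1)\rfloor$ rounds in the next block. Before rounding, deadline and debt together lower $\Phi_j$ by
\[
(1-r)U\bigl(\lfloor(1-\kappa)a\rfloor-\lfloor(1-\kappa)(a-1)\rfloor\bigr)
+(1-r)U\bigl(\{(1-\kappa)a\}-\{(1-\kappa)(a-1)\}\bigr),
\]
which equals $(1-r)(1-\kappa)U$. Subtracting the rounding error and Eq.~\eqref{eq:gain} leaves a loss of at least $U/\Delta-\kappa U-2V\ge\kappa U\ge1$.

\medskip\noindent\emph{Case 4: $j$ is doomed and donates in a window period that is not a seal.}
This costs $r$. In both runs she donates nothing later in the block. I claim that any player who is clean at the end of a step in the deviating run is also clean, with the same view, in the other run.

Lemma~\ref{lem:seal} applies to the current step and all later steps. In the deviating run, such a player received in the step only the codeword of her clean sender, or nothing if she has no sender. In the current step, she receives the same in the other run. The periods before $t$ are common to the runs, and without the deviation a speaker who is clean at $t$ completes his codeword. For later steps, she and her sender were clean at the start of the step, and the claim follows by induction.

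Hence every donation by another player in the window of the deviating run also occurs in the other run. Every player who enters in the deviating run also enters in the other, with the same declaration. By Lemma~\ref{lem:stop}, the deviation cannot increase anyone's donations in the donation phase. It cannot increase the debts of others, it leaves $D_j$ unchanged, and neither run has any lateness. The loss is at least $r$.

\medskip\noindent\emph{Case 5: $j$ is doomed and donates at seal $s\le S+1$.}
Without the deviation, her payoff in the rest of the block is nonnegative. With it, she receives at most $W$ in the window.

If $s\le S$, she does not enter, so she receives at most $2RU$ in the donation phase by Eq.~\eqref{eq:spread}. If $s=S+1$, she is flagged. By Lemma~\ref{lem:alone}, another player within $R'$ links does not enter. The directed distance from that player to any upstream neighbor of $j$ is at most $R(R'+1)$. So $j$ receives at most $2R(R'+1)U$.

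Neither run has any lateness. The deviation raises $D_j$ by at least $f_s-V$, and it raises each other debt by at most $\sum_{s'>s}f_{s'}+V$. By Eq.~\eqref{eq:fees}, the loss is at least
\[
\tfrac23rf_s-2V-W-2R(R'+1)U\ge U .
\]

\medskip\noindent\emph{Case 6: the block has so far been a faultless window.}
Without the deviation, Eqs.~\eqref{eq:phi} and \eqref{eq:lip} give $j$ at least $(1-r)\kappa T-U-\kappa^2T-W$ in the rest of the block. After a deviation she does not enter, and she gets at most $W+2RU$. Neither run has any lateness, and all debts lie in $[0,\kappa^2T]$. Her payoffs in the next block therefore differ by at most $2\kappa^2T$. Since $1-r\ge4\kappa$, the loss is at least $\kappa^2T-(2R+3)U\ge U$.
\end{proof}

\subsection*{Errors and beliefs}

Choose $w_0$ so close to 1 that $6B(1-w_0^{3B})\le r/2$ and $w_0^B(1-\kappa)>1-\eta$. For now, let $w\in[w_0,\sqrt{w_0}]$. The payoffs of two runs differ by at most 2 per period. The loss in Lemma~\ref{lem:strict}, discounted to period $t$, is therefore at least $r/2$.

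Represent errors by independent indicators, one for each player and period, which matter only if a donation is attempted. An action can influence other actions at a speed of at most one link per period. Choose $\tau\ge3B$ such that periods after $t+\tau$ contribute at most $r/8$ to a discounted payoff difference, for all $w$ in the stated range. Let $Z$ be the set of players within $B+\tau+1$ links of $j$. Its size is bounded independently of the network.

Fix a history covered by Lemma~\ref{lem:strict}. If no error indicator in $Z$ is on during $[t,t+\tau]$, then the payoffs of $j$ up to $t+\tau$ are those of the error-free runs, and the deviation loses at least $r/4$. The exceptional event has probability at most $\epsilon|Z|(\tau+1)$, and payoff differences are at most $2/(1-w)$. For small $\epsilon_0$, the deviation therefore has a strictly positive expected loss. In particular, the prescribed action is optimal \emph{under any belief} after checkpoint 1, and also whenever $j$ is flagged.

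It remains to treat a clean player in the window or at checkpoint 1. I construct consistent beliefs as follows. In block $n=0,1,\ldots$, let each player choose the nonprescribed action with probability $\zeta^{a_n}$, where $a_n=(NB+1)^n$ and $N$ is the number of players. Call such a choice a tremble. Take the limit of the resulting beliefs as $\zeta\to0$, along a subsequence on which all of the countably many beliefs converge.

The view of a clean $j$ in block $n$ occurs in a faultless window. It can therefore be explained without any tremble by others in that block. The earlier blocks require trembles of total order at most $NB\sum_{m<n}a_m<a_n$. So her limiting belief assigns probability zero to trembles by others in the current block.

Condition on a history $H$ before the block to which she assigns positive probability. In the current block, the others have followed the strategy, subject to errors. Her own realized actions have been as prescribed, because she is clean. By Lemma~\ref{lem:seal} and induction on the steps, every player who is clean at the end of a step has the same view as in the faultless window starting from $H$. There are two possibilities.

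Suppose that the present view of $j$ differs from her view in that window. The difference arose in the current step. Only her sender can have donated to her in this step, and he would be sending his faultless codeword if he were clean. So he is flagged and $j$ is doomed. The prescribed action is optimal, as shown above.

Suppose that her view agrees with her view in that window. Let $E$ be the event that no error indicator of another player in $Z$ has been on since the block began. Given $H$ and her own actions, $E$ implies the view that she has. Conditioning on this view can thus only increase the probability of $E$, which is at least $1-\epsilon|Z|B$. On $E$, and if no error occurs in $Z$ during $[t,t+\tau]$, the finite speed of influence makes her payoffs up to $t+\tau$ equal to those in Case 6. For small $\epsilon_0$, the prescribed action is again strictly optimal.

No single deviation is profitable at any information set. Payoffs are discounted and beliefs are consistent, so the one-shot deviation principle \cite{HJS} shows that the strategies form a sequential equilibrium. None of the constants $B$, $w_0$, $\tau$, and $\epsilon_0$ depends on the network.

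\subsection*{Level of cooperation and larger discount factors}

Start from any history at the beginning of a block. If there are no errors or deviations, that block has no lateness, and in the next block everyone donates throughout all the main parts. The same holds for the first block of the game. By the finite speed of influence, in equilibrium a player donates in any given period of a main part unless an error occurred within $2B$ links of her in the current or preceding block. This event has probability at most $C'\epsilon$, where $C'$ depends only on $\Delta$ and $B$.

Any $B$ consecutive periods contain $T$ periods of main parts. Moreover, $T/B\ge1-\kappa$, because $W\le T/L\le\beta T$. Therefore
\[
z_j(t_0)\ge(1-C'\epsilon)\,w^B(1-\kappa)\ge1-\eta
\]
for all $j$ and $t_0$, after decreasing $\epsilon_0$ if necessary.

Finally, let $w>\sqrt{w_0}$. Choose an integer $m$ such that $w^m\in[w_0,\sqrt{w_0}]$. Following Ellison \cite{Ellison}, treat each residue class of periods modulo $m$ as a separate game with discount factor $w^m$. Use the above strategy and independent trembles in each. Payoffs add across these games, and the behavior of others in one game does not depend on the other games. The combined strategies thus form a sequential equilibrium. Each $z_j(t_0)$ is a weighted average of the corresponding quantities in the $m$ games, so it is at least $1-\eta$. This completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

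\begin{thebibliography}{99}

\bibitem{NS} Nowak MA, Sigmund K (2005) Evolution of indirect reciprocity. Nature 437: 1291--1298.

\bibitem{Bartlett} Bartlett MY, DeSteno D (2006) Gratitude and prosocial behavior. Psychol Sci 17: 319--325.

\bibitem{Rutte} Rutte C, Taborsky M (2007) Generalized reciprocity in rats. PLoS Biol 5: e196.

\bibitem{Pfeiffer} Pfeiffer T, Rutte C, Killingback T, Taborsky M, Bonhoeffer S (2005) Evolution of cooperation by generalized reciprocity. Proc R Soc B 272: 1115--1120.

\bibitem{NR} Nowak MA, Roch S (2007) Upstream reciprocity and the evolution of gratitude. Proc R Soc B 274: 605--610.

\bibitem{Rankin} Rankin DJ, Taborsky M (2009) Assortment and the evolution of generalized reciprocity. Evolution 63: 1913--1922.

\bibitem{vanDoorn} van Doorn GS, Taborsky M (2012) The evolution of generalized reciprocity on social interaction networks. Evolution 66: 651--664.

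\bibitem{Dubey} Dubey VK, Chakraborty S (2026) Upstream reciprocity versus downstream reciprocity: catalyzing cooperation. arXiv:2606.22582.

\bibitem{BR} Boyd R, Richerson PJ (1989) The evolution of indirect reciprocity. Soc Netw 11: 213--236.

\bibitem{Masuda} Masuda N (2011) Clustering in large networks does not promote upstream reciprocity. arXiv:1108.1440.

\bibitem{Kandori} Kandori M (1992) Social norms and community enforcement. Rev Econ Stud 59: 63--80.

\bibitem{Ellison} Ellison G (1994) Cooperation in the prisoner's dilemma with anonymous random matching. Rev Econ Stud 61: 567--588.

\bibitem{Wolitzky} Wolitzky A (2013) Cooperation with network monitoring. Rev Econ Stud 80: 395--427.

\bibitem{Nava} Nava F, Piccione M (2014) Efficiency in repeated games with local interaction and uncertain local monitoring. Theor Econ 9: 279--312.

\bibitem{RT} Renault J, Tomala T (1998) Repeated proximity games. Int J Game Theory 27: 539--559.

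\bibitem{Benso} Benso A (2025) A folk theorem for indefinitely repeated network games. arXiv:2507.10148.

\bibitem{DSW} Deb J, Sugaya T, Wolitzky A (2020) The folk theorem in repeated games with anonymous random matching. Econometrica 88: 917--964.

\bibitem{Sugaya} Sugaya T (2022) Folk theorem in repeated games with private monitoring. Rev Econ Stud 89: 2201--2256.

\bibitem{SW} Sugaya T, Wolitzky A (2026) Repeated games with many players. Working paper.

\bibitem{HO} H\"orner J, Olszewski W (2006) The folk theorem for games with private almost-perfect monitoring. Econometrica 74: 1499--1544.

\bibitem{BK} Ben-Porath E, Kahneman M (1996) Communication in repeated games with private monitoring. J Econ Theory 70: 281--297.

\bibitem{Sugden} Sugden R (1986) The Economics of Rights, Co-operation and Welfare. Oxford: Blackwell.

\bibitem{Abreu} Abreu D (1988) On the theory of infinitely repeated games with discounting. Econometrica 56: 383--396.

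\bibitem{MM} Mailath GJ, Morris S (2002) Repeated games with almost-public monitoring. J Econ Theory 102: 189--228.

\bibitem{KW} Kreps DM, Wilson R (1982) Sequential equilibria. Econometrica 50: 863--894.

\bibitem{WS} Watts DJ, Strogatz SH (1998) Collective dynamics of `small-world' networks. Nature 393: 440--442.

\bibitem{HJS} Hendon E, Jacobsen HJ, Sloth B (1996) The one-shot-deviation principle for sequential rationality. Games Econ Behav 12: 274--282.

\end{thebibliography}

\end{document}
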